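# The Price of Weak Guidance: Refresh Trade-offs for Strongly Convex Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided subspace descent uses a vector that is weakly correlated with the gradient, and occasionally pays for a refresh. We study how far its rate can be improved for smooth strongly convex objectives with condition number $\kappa$. Suppose that a vector within angle $\theta<\pi/2$ of the gradient costs $1$ at any point, an exact gradient costs $\nu$, and function values and directional derivatives are free. Put $\delta=\cos^2\theta$ and
$$T=\min\Big\{\nu\sqrt\kappa,\ \ \nu^{\theta/\pi}\sqrt{\kappa/\delta},\ \ (\kappa/\delta)^{\pi/(2\pi-2\theta)}\Big\}.$$
For $\kappa$ and $1/\epsilon$ above absolute constants, and in dimension large relative to the parameters and the number of queries, every randomised algorithm pays $\Omega(T\log(1/\epsilon))$ to reduce the distance to the minimiser by a factor $\epsilon$. The hard objectives are quadratic. A method with power-law memory attains this bound up to logarithms of $\kappa/\delta$ on quadratics, and also sufficiently near any minimiser at which the objective is twice differentiable. In these two settings the exponent of the refresh cost is therefore exactly $\theta/\pi$.

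## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $n$ is so large that a gradient is much more expensive than a directional derivative. Stochastic subspace descent [6] moves in a few random directions at each step. Ghosh, Ng, Poirion and Takeda [1] add a *guidance vector* whose squared cosine with the gradient stays above a threshold $\delta$. They restore this alignment by occasional *refreshes*, each of cost $\nu$.

### 1.1 Motivation

The local analysis in [1] takes $f$ strongly convex and assumes that a $\delta$-aligned vector is available at each step. When the random subspace is small, it yields a constant-factor gain every $O(\kappa/\delta)$ steps. With exact gradients throughout, acceleration gives the same gain at cost $O(\nu\sqrt\kappa)$ [7]. The two resources can also be combined: an argument of Cheng, Wu and Zhu [2] gives $O(\sqrt{\nu\kappa/\delta})$.

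In these bounds a fixed alignment affects only the constant. We ask whether better use of the guidance vector can change the exponents, and by how much.

### 1.2 The Price of Weak Guidance

#### 1.2.1 Structural Overview of the Model

An algorithm may request a $\delta$-aligned vector at any point for cost $1$, or an exact gradient for cost $\nu$. It may store and reuse everything, randomise, and evaluate values and directional derivatives for free. Thus the lower bound covers random subspaces, line searches, stale guidance vectors and adaptive refresh schedules.

The upper bounds need weak guidance at each point they visit, for example from a cheap surrogate of the gradient. A stale gradient alone need not provide it.

#### 1.2.2 Computational Cost

Theorem 1 shows that, in high dimension and for large $\kappa$, each digit of accuracy costs $\Omega(T)$. Theorem 2 attains this up to logarithms on quadratics and in the local regime. For example, at $\delta=1/2$ the optimal cost per digit in these settings is, up to logarithms,
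$$\min\{\nu^{1/4}\kappa^{1/2},\ \kappa^{2/3}\},$$
whereas the bounds of Section 1.1 give $\min\{\nu^{1/2}\kappa^{1/2},\kappa\}$.

#### 1.2.3 Interpolation Between Weak and Exact Guidance

As the alignment decreases from $1$ to $0$, the exponent $\theta/\pi$ rises from $0$ to $1/2$. For very weak guidance, the earlier rates are therefore optimal on the whole strongly convex class (Corollary 1). In particular, if $\delta\le1/\log^2\kappa$, the rate $\kappa/\delta$ of [1] cannot be improved in high dimension without repeated refreshes.

For fixed $\delta$ and non-quadratic objectives far from the minimiser, we do not close the gap between $\nu^{\theta/\pi}$ and $\nu^{1/2}$.

### 1.3 Related Works

**Guided Search.** Cheng, Wu and Zhu [2] analyse greedy and accelerated random search with a prior direction. Proposition 1 below adapts their accelerated argument and is not claimed as new. Ryabchenko, Qian and Mou [5] obtain unaccelerated rates that adapt to the quality of directional hints.

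**Relative Gradient Errors.** Projecting the gradient onto the guidance vector gives an estimate with relative error at most $\sin\theta$. Vasin et al. [4] retain acceleration for errors $O(\kappa^{-1/2})$, and their guarantee becomes that of gradient descent at constant error.

The closest lower bound is due to Vasin and Gasnikov [3]. Using potential theory, they show that a fixed relative error rules out the accelerated rate for a class of gradient methods, already on quadratics. The refresh-free case of Theorem 1 extends their finding to arbitrary randomised algorithms with exact values and directional derivatives. Our main contribution is the trade-off with exact refreshes and its attainment.

**Origins of the Techniques.** The hard instance generalises Nesterov's chain [7]. Its design was suggested by the Helson–Szegő theory of the angle between past and future [9]. Exposing a random rotation one query at a time is a standard device; see [10].

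The algorithm uses the accelerated outer loop of Nesterov and Monteiro–Svaiter [7, 8]. Its inner loop draws on Bode's fractional integrator with constant phase margin [13], and on the frequency-domain analysis of inexact gradient methods [11, 12].

### 1.4 Structure and Notation of the Paper

Throughout,
$$\theta=\arccos\sqrt\delta,\qquad a=\theta/\pi\in[0,\tfrac12),\qquad Q=\kappa/\delta,\qquad \ell=\log(eQ),$$
so that
$$T=T(\kappa,\delta,\nu)=\min\{\nu\sqrt\kappa,\ \nu^a\sqrt Q,\ Q^{1/(2-2a)}\}.$$
The symbols $O,\Omega,\lesssim,\asymp$ hide absolute constants.

Section 2 states the results, Section 3 applies them, and Section 4 describes the ideas. Complete proofs are in the appendices.

## 2 Main Results

### 2.1 Preliminaries

Let $\mathcal F_\kappa$ be the class of $(1/\kappa)$-strongly convex functions with $1$-Lipschitz gradient. Write $x^*$ for the minimiser. Fix $\delta\in(0,1]$ and an integer $\nu\ge1$.

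**Definition 1 (Queries and Cost).** An algorithm knows $\kappa,\delta,\nu$ and may make the following adaptive queries at any $x$.

- A *guidance query*, of cost $1$, returns a unit vector $v$ with $\langle v,\nabla f(x)\rangle^2\ge\delta\|\nabla f(x)\|^2$. Subject to this, $v$ may be adversarial.
- A *refresh*, of cost $\nu$, returns $\nabla f(x)$.
- A *scalar query*, of cost $0$, returns $f(x)$, or $\langle u,\nabla f(x)\rangle$ for a chosen $u$.

Started at $x_0$, the algorithm *succeeds* if its output satisfies $\|\hat x-x^*\|\le\epsilon\|x_0-x^*\|$.

One directional derivative turns $v$ into the vector $u=\langle v,\nabla f(x)\rangle v$, which satisfies
$$\|u-\nabla f(x)\|^2\le(1-\delta)\|\nabla f(x)\|^2.\tag{1}$$

### 2.2 Algorithm

The method has an integer memory length $m\ge2$ and a margin $\eta\in(0,1]$ with $\theta'=\theta+\eta\le\pi/2$. Define weights $\alpha_i$ by
$$\beta=2-\frac{2\theta'}\pi,\qquad c=\frac{\cos\theta-\cos\theta'}4,\qquad p=1-\frac1m,$$
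$$K(z)=c\left[\Big(\frac{1+pz}{1-pz}\Big)^\beta-1\right]=\sum_{i\ge1}\alpha_iz^i.$$
The remaining parameters are
$$D=K(1),\quad \Lambda=\frac{\delta D}{16},\quad \frac1\rho=1+\frac{\eta^2}{1200m},\quad t_*=\Big\lceil\frac{\log(8m^4)}{\log(1/\rho)}\Big\rceil,\quad k_*=\Big\lceil\sqrt{8\kappa/\Lambda}\Big\rceil.$$

> **Algorithm 1: Guided Descent with Power-Law Memory (one stage)**
>
> **Input:** $X_0$. Set $Z_0=X_0$.
>
> For $k=1,\dots,k_*$:
>
> 1. Set $y=\big((k-1)X_{k-1}+2Z_{k-1}\big)/(k+1)$.
> 2. For $t=0,\dots,t_*$, set $x_t=y-\sum_{i=1}^t\alpha_iu_{t-i}$, obtain guidance $v_t$ at $x_t$, and set $u_t=\langle v_t,\nabla f(x_t)\rangle v_t$.
> 3. Set $X_k=\rho^{t_*+1}y+(1-\rho)\sum_{t=0}^{t_*}\rho^{t_*-t}x_t$.
> 4. If $k<k_*$, refresh and set $Z_k=Z_{k-1}-\Lambda k\nabla f(X_k)$.
>
> **Output:** $X_{k_*}$.

#### 2.2.1 Discussion on Algorithm

The weights follow a power law up to lag about $m$, and then decay exponentially. The exponent $\beta$ lies between $1$, which corresponds to gradient descent, and $2$, which corresponds to full momentum. Weak guidance drives this partial momentum over short periods. Only exact gradients enter the long-term variable $Z_k$. The constants have not been tuned for practical use.

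### 2.3 Guarantees for Computational Complexity

**Theorem 1 (Lower Bound).** *There are absolute constants $c_0,\kappa_0>0$ and a polynomial $n_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\epsilon\le10^{-4}$, $M\ge0$ and $n\ge n_0(\kappa,1/\delta,1/\epsilon,M)$. There is a random quadratic $f\in\mathcal F_\kappa$ on $\mathbb R^n$, with a guidance oracle of alignment $\delta$, such that every randomised algorithm started at $0$, making at most $M$ scalar queries and having cost at most*
$$c_0\,T\log(1/\epsilon),$$
*succeeds with probability at most $1/50$.*

For comparison, we record the rates of Section 1.1.

**Proposition 1 (Global Rates).** *Let $0<\epsilon\le1/2$. On $\mathcal F_\kappa$, success probability $2/3$ is attainable at each of the costs*
$$O\big(\nu\sqrt\kappa\log(1/\epsilon)\big),\qquad O\big(\sqrt{\nu Q}\log(1/\epsilon)\big),\qquad O\big(Q\log(\kappa/\epsilon)\big).$$
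*Each method uses one directional derivative per guidance query. The last uses no refresh.*

**Corollary 1 (Optimality for Weak Guidance).** *In the setting of Theorem 1, the following hold for algorithms that succeed on $\mathcal F_\kappa$ with probability $2/3$.*

1. *If $\nu\le Q$ and $\sqrt\delta\log\nu\le1$, the cost $O(\min\{\nu\sqrt\kappa,\sqrt{\nu Q}\}\log(1/\epsilon))$ of Proposition 1 is optimal up to an absolute constant.*
2. *If $\sqrt\delta\log\kappa\le1$, an algorithm with at most $N$ guidance queries and $R$ refreshes must satisfy $N/Q+R=\Omega(\log(1/\epsilon))$.*

### 2.4 Local Regimes and the Sharp Exponent

**Theorem 2 (Matching Upper Bound).** *Let $0<\epsilon\le1/2$ and $f\in\mathcal F_\kappa$. Suppose that either*

1. *$f$ is quadratic; or*
2. *$\nabla f$ is differentiable at $x^*$, and $x_0$ lies in a sufficiently small neighbourhood of $x^*$, depending on $f,\kappa,\delta,\nu$ but not on $\epsilon$.*

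*Then, in every dimension, there is an algorithm that succeeds with probability at least $2/3$ at cost*
$$O\big(T\,\ell^5\log(1/\epsilon)\big).$$
*It uses one directional derivative per guidance query and no other scalar queries.*

**Remark 1.** The instances of Theorem 1 can be rescaled so that $x_0$ is arbitrarily close to $x^*$. The lower bound therefore also holds in the local regime. It is a worst-case statement over spectra, and does not address the gap-dependent alignment result of [1].

## 3 Applications to Guided Subspace Methods

### 3.1 Periodic and Once-for-All Refreshes

Suppose a method makes $N$ guidance queries and at most $N/r$ refreshes, where $r$ is an integer. In the setting of Theorem 1, taking $\nu=r$ gives
$$N=\Omega\big(T(\kappa,\delta,r)\log(1/\epsilon)\big).$$
For fixed $\delta$, refreshing every $r$ steps thus costs a factor $r^{\theta/\pi}$ relative to exact acceleration, until the refresh-free rate is reached. For $\delta\le1/\log^2\kappa$, Corollary 1 shows that a bounded number of refreshes leaves the asymptotic worst-case rate at $\kappa/\delta$.

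### 3.2 Refreshes from Directional Derivatives

A gradient can be assembled from $n$ directional derivatives. Taking $\nu=n$ in Theorem 2 gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 2, a total of*
$$O\big(n^{\theta/\pi}\sqrt{\kappa/\delta}\;\ell^5\log(1/\epsilon)\big)$$
*guidance queries and directional derivatives suffices, without a gradient oracle.*

For fixed $\delta\in(0,1)$, this lowers the dimension factor $\sqrt n$ of accelerated prior-guided search [2] to $n^{\theta/\pi}$ in these settings. We do not claim that this dependence on $n$ is optimal, because Theorem 1 needs the dimension to exceed the number of queries.

## 4 Proof Ideas

### 4.1 Lower Bound

We build the Hessian from positive and negative powers of a random orthogonal matrix $S$. The minimiser is $\sum_{j\ge0}q^jS^jb$. To discover its later terms, an algorithm must multiply by $S$. Products with $S^{-1}$ turn out not to help.

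A refresh can be simulated with $\nu$ products by $S$, and a guidance query with one. A directional derivative needs none, since $\langle u,S^jx\rangle=\langle S^{-j}u,x\rangle$. It remains to approximate a symmetric polynomial in $S$ by a polynomial in $S^{-1}$, with relative error $\sin\theta$. The function $(1-z)^{-2a}$ has argument at most $\theta$, and this is the source of the exponent.

### 4.2 Local Regime

On a quadratic, the inner loop is a linear system driven by the errors in (1). Its filter amplifies fluctuations of these errors by less than $1/\sin\theta$. Subtracting the resulting variance inequality from (1) shows that the *averaged* error is small relative to the *averaged* gradient. The average iterate then acts as a long proximal step, of length about $m^{2-2a}$ for fixed $\delta$. One refresh per such step suffices to accelerate.

## A Mathematical Tools Needed

Call a product with $S$ *forward* and a product with $S^{-1}$ *backward*.

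**Lemma 1 (Only Forward Products Advance).** *Let $S$ be Haar distributed on $O(n)$ and let $b$ be a fixed unit vector. An adaptive randomised algorithm makes at most $N_0$ products, at most $t$ of them forward, and outputs $y$. Let $J\ge1$ and $n\ge2(N_0+J)$. With probability at least $0.99$,*
$$|\langle y,S^jb\rangle|\le\frac{30J(N_0+J)}{\sqrt n}\|y\|\qquad\text{for all }t<j\le J.$$

*Proof.* Condition on the algorithm's randomness, and append $J$ backward products that compute $S^{-1}y,\dots,S^{-J}y$.

Record the information as orthonormal families $(p_i)$ and $(s_i)$ with $Sp_i=s_i$. For a forward query, its normalised component orthogonal to the earlier $p$'s becomes the new $p_i$. For a backward query, its normalised component orthogonal to the earlier $s$'s becomes the new $s_i$. Queries with zero component are skipped.

By invariance of Haar measure and induction, $S$ is conditionally a uniform isometry between the two orthogonal complements. Hence the new answer, which is $s_i$ at a forward step and $p_i$ at a backward step, is uniform on the unit sphere of a subspace of dimension at least $n/2$.

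Put $s_0=b$. Call a pair $(i,l)$, with $l\ge1$, *small* if $i$ is forward or zero, and either $l\le i$ or $l$ is backward. For a small pair, one of $s_i,p_l$ is the answer at step $\max(i,l)$. The other vector, and the fact that the pair is small, are determined before that answer. Therefore
$$\Xi^2:=\sum_{(i,l)\text{ small}}\langle p_l,s_i\rangle^2\quad\text{satisfies}\quad \mathbb E\,\Xi^2\le\frac{2(N_0+J+1)^2}n.$$
By Markov's inequality, $\Xi\le30(N_0+J)/\sqrt n$ with probability at least $0.99$.

Let $\Sigma=\sum_{l\ge1}s_lp_l^\top$. The appended queries ensure that $S^{-j}y=(\Sigma^\top)^jy$, so $\langle y,S^jb\rangle=\langle y,\Sigma^jb\rangle$ for $j\le J$. Define $\Gamma_{li}=\langle p_l,s_i\rangle$ and $\gamma_l=\langle p_l,b\rangle$ for $l,i\ge1$. Then $\|\Gamma\|\le1$, $\|\gamma\|\le1$ and $\|\Sigma^jb\|=\|\Gamma^{j-1}\gamma\|$.

Let $E_j$ be the coordinate subspace indexed by the $j$-th and all later forward steps. The definition of a small pair gives
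$$\operatorname{dist}(\gamma,E_1)\le\Xi,\qquad \operatorname{dist}(\Gamma\xi,E_{j+1})\le\Xi\|\xi\|\quad(\xi\in E_j).$$
By induction, $\operatorname{dist}(\Gamma^{j-1}\gamma,E_j)\le j\Xi$. Since $E_j=\{0\}$ for $j>t$, the lemma follows. ∎

The next lemma is the standard acceleration argument [2, 7, 8].

**Lemma 2 (Outer Loop).** *Let $f\in\mathcal F_\kappa$ and $\Lambda>0$. Suppose that a subroutine maps $y$ to points $x,x^+$ and a random vector $\hat g$ such that, conditionally on the past and on $x,x^+$,*
$$\mathbb E\hat g=\nabla f(x),\qquad f(x^+)\le f(x)+\langle\nabla f(x),y-x\rangle-\Lambda\,\mathbb E\|\hat g\|^2.\tag{2}$$
*Starting from $Z_0=X_0$, call it at $y=((k-1)X_{k-1}+2Z_{k-1})/(k+1)$, and set $X_k=x^+$ and $Z_k=Z_{k-1}-\Lambda k\hat g$. If $k^2\ge8\kappa/\Lambda$, then $\mathbb E\|X_k-x^*\|^2\le\frac14\|X_0-x^*\|^2$. If $\hat g=\nabla f(x)$ always, this holds without the expectation.*

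*Proof.* Put $a_k=\Lambda k$, $A_k=\Lambda k(k+1)/2$ and
$$\Psi_k=A_k\big(f(X_k)-f(x^*)\big)+\tfrac12\|Z_k-x^*\|^2.$$
Bound $f(X_{k-1})$ and $f(x^*)$ below by the tangent plane at $x$. Since $A_ky=A_{k-1}X_{k-1}+a_kZ_{k-1}$, the conditional mean of $\Psi_k-\Psi_{k-1}$ is at most
$$A_k\big[f(x^+)-f(x)-\langle\nabla f(x),y-x\rangle\big]+\tfrac12a_k^2\,\mathbb E\|\hat g\|^2.$$
This is nonpositive by (2), because $a_k^2\le2\Lambda A_k$. Strong convexity then gives
$$\mathbb E\|X_k-x^*\|^2\le\frac{2\kappa}{\Lambda k^2}\|X_0-x^*\|^2.\qquad∎$$

## B Proof for the Lower Bound (Theorem 1)

### B.1 Build-up to Main Theorem

For an integer $m\ge1$ and $|\omega|\le\pi$, put
$$W=\min\{m^2,m^{2a}/\delta\},\qquad \psi(\omega)=\frac1{m^{-2}+\omega^2},$$
and extend $\psi$ periodically.

**Lemma 3 (One-Sided Approximation).** *There are a polynomial $F$ and a Laurent polynomial $w$ with $w(z)=w(1/z)$, both with real coefficients and degree at most $m-1$, such that for $z=e^{i\omega}$,*
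$$|w(z)-F(1/z)|\le\sqrt{1-\delta}\;w(z),\qquad \frac W{m^2}\psi(\omega)\lesssim w(z)\lesssim\psi(\omega).$$

*Proof.* Call $(w,F)\in[0,\infty)\times\mathbb C$ *admissible* if $|w-F|\le\sqrt{1-\delta}\,w$. Admissible pairs form a closed convex cone, and the condition is equivalent to
$$\delta w^2-2w\operatorname{Re}F+|F|^2\le0.\tag{3}$$

**Step 1: An admissible pair.** Let $\zeta=1-\frac m{m+1}z$ and $F_0=\zeta^{-2a}$. Since $\operatorname{Re}\zeta>0$, we have $|\arg F_0|\le\theta$, so $(\operatorname{Re}F_0)^2\ge\delta|F_0|^2$. Substitution shows that (3) holds for $F_0$ at both
$$w_1=|F_0|^2/\operatorname{Re}F_0\qquad\text{and}\qquad w_2=\operatorname{Re}F_0/\delta,$$
and that $w_1\le w_2$.

From $|1-\zeta|\le1$ we get $\operatorname{Re}\zeta\ge|\zeta|^2/2$ and $|\zeta|\le2$. Since $0\le2a\le1$,
$$1/w_1=\operatorname{Re}\zeta^{2a}\ge|\zeta|^{2a-1}\operatorname{Re}\zeta\ge|\zeta|^2/4.$$
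Thus $w_0=\min\{w_2,4/|\zeta|^2\}$ lies in $[w_1,w_2]$, and $(w_0,F_0)$ is admissible.

**Step 2: Its size.** We have $|\zeta|^2\asymp m^{-2}+\omega^2$, so $w_0\lesssim\psi$. For $|\omega|\le1/m$, we have $\operatorname{Re}\zeta\ge1/(2m)$ and $|\zeta|\le2/m$. On this arc,
$$\operatorname{Re}F_0\ge|\zeta|^{-2a}\,\frac{\operatorname{Re}\zeta}{|\zeta|}\ge\frac{m^{2a}}8,$$
and hence $w_0\ge W/8$.

**Step 3: Truncation.** Let $w$ and $F$ be the convolutions of $w_0$ and $F_0$ with the Fejér kernel
$$\Phi(t)=\frac{\sin^2(mt/2)}{m\sin^2(t/2)},$$
taken with respect to $dt/2\pi$. They have the stated algebraic form, because $w_0$ is real and even and $F_0$ has a real power series. Since $\Phi\ge0$, the pair $(w(z),F(z))$ is admissible. So is its conjugate $(w(z),F(1/z))$.

We have $\Phi\lesssim\psi/m$ and $\int_{-\pi}^{\pi}\psi\le\pi m$. Also, one of $t$ and $\omega-t$ is at circular distance at least $|\omega|/2$ from zero, so
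$$\psi(t)\psi(\omega-t)\le4\psi(\omega)\big(\psi(t)+\psi(\omega-t)\big).$$
Integrating gives $w\lesssim\psi$.

For $|t|\le1/m$ we have $\sin^2((\omega-t)/2)\le1/(2\psi(\omega))$, while
$$\int_{-1/m}^{1/m}\sin^2\frac{m(\omega-t)}2\,dt\ge\frac{1-\sin1}m.$$
Together with Step 2, this gives $w\gtrsim W\psi/m^2$. ∎

### B.2 Analysis of the Hard Instance

**Part 1: Choosing the parameters.** For $\tau\ge2m$, put $q=1-1/\tau$ and
$$A(z)=(1-qz)(1-q/z)\,w(z).$$
On the unit circle, $|1-qz|^2\asymp\tau^{-2}+\omega^2$ and
$$m^2/\tau^2\le(\tau^{-2}+\omega^2)\psi(\omega)\le1.$$
By Lemma 3, $W/\tau^2\lesssim A\lesssim1$. Hence $\max A/\min A\le C_1\tau^2/W$ for an absolute constant $C_1\ge1$. Choose
$$\kappa_0=4C_1,\qquad m=\min\big\{\nu,\lfloor(Q/\kappa_0)^{1/(2-2a)}\rfloor\big\},\qquad \tau=\sqrt{\kappa W/C_1}.$$
Then $m\ge1$. The inequalities $\kappa\ge\kappa_0$ and $m^{2-2a}\le Q/\kappa_0$ give $\tau\ge2m$, as required. Thus $\max A/\min A\le\kappa$. Rescale $w$ and $F$ by a common factor so that $\max A=1$.

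If $m=\nu$, then $\tau\gtrsim T$ by the definition of $W$. Otherwise $\tau\ge2m\ge(Q/\kappa_0)^{1/(2-2a)}\gtrsim T$. In both cases $m\le Q$ and $\tau\le Q\sqrt\kappa$.

**Part 2: The objective and the oracle.** Let $S$ be Haar on $O(n)$, fix a unit vector $b$, and put
$$H=A(S),\qquad x^*=(I-qS)^{-1}b,\qquad f(x)=\tfrac12\langle x,Hx\rangle-\langle Hx^*,x\rangle.$$
The matrix $H$ is symmetric with spectrum in $[1/\kappa,1]$, so $f\in\mathcal F_\kappa$.

With $r(x)=(I-qS^{-1})(x-qSx-b)$, we have $\nabla f(x)=w(S)r(x)$. Define
$$\tilde v(x)=F(S^{-1})r(x).$$
Since $S$ is normal, Lemma 3 gives
$$\|\nabla f(x)-\tilde v(x)\|\le\sqrt{1-\delta}\,\|\nabla f(x)\|.$$
For $x\ne x^*$, the vector $\tilde v(x)$ is therefore nonzero and has alignment at least $\delta$. The oracle returns its normalisation, and returns $b$ when $\tilde v(x)=0$.

**Part 3: Simulating the queries.** A guidance query takes one forward product. A refresh takes at most $1+(m-1)\le\nu$ forward products.

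For scalar queries, note that $Hx^*=w(S)(I-qS^{-1})b$. A directional derivative is therefore a known linear combination of the numbers $\langle u,S^jx\rangle$ and $\langle u,S^jb\rangle$ with $|j|\le m$. Moving positive powers onto $u$ computes these with backward products only. Function values are handled in the same way.

Each query takes at most $3m$ products in total. Put $t=\lfloor(\tau/4)\log(1/\epsilon)\rfloor$. If $c_0$ is small enough, the algorithm's cost, an integer, is at most $t$. It can then be simulated with $N_0=3m(t+M)$ products, at most $t$ of them forward.

**Part 4: The undiscovered tail.** Put
$$h=\lceil\tau\rceil,\qquad \lambda=q^{t+h},\qquad \sigma=\frac{\lambda}{100\tau}.$$
Since $q^\tau\ge1/4$ and $h\le3\tau/2$, we have $\lambda\ge\sqrt\epsilon/8$. Let $J$ be the least integer with $q^J\le\sigma$. Then $J\ge t+h$.

Take $n$ so large that $30J(N_0+J)/\sqrt n\le\sigma$. A polynomial in $\kappa,1/\delta,1/\epsilon,M$ suffices. Apply Lemma 1 to the simulated algorithm, and also to the algorithm that outputs $b$ without any query. With probability at least $0.98$,
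$$|\langle\hat x,S^jb\rangle|\le\sigma\|\hat x\|\quad(t<j\le J),\qquad |\langle b,S^jb\rangle|\le\sigma\quad(1\le j\le J).$$

Work on this event. Expanding $x^*=\sum_{i\ge0}q^iS^ib$ gives
$$\|x^*\|^2\le\tau+3\tau^2\sigma\le2\tau,\qquad \langle x^*,S^jb\rangle\ge q^j-2\tau\sigma\quad(0\le j\le J).$$
If $\|\hat x\|>2\|x^*\|$, the algorithm fails. Otherwise $\|\hat x\|\le2\sqrt{2\tau}\le2\tau$, and so
$$\langle x^*-\hat x,S^jb\rangle\ge\lambda-4\tau\sigma\ge\lambda/2\qquad(t<j\le t+h).$$
The vector $\sum_{j=t+1}^{t+h}S^jb$ has squared norm at most $h+h^2\sigma\le2h$. By Cauchy–Schwarz,
$$\|\hat x-x^*\|\ge\frac{h\lambda}{2\sqrt{2h}}\ge\frac\lambda4\|x^*\|\ge\frac{\sqrt\epsilon}{32}\|x^*\|>\epsilon\|x^*\|.$$
The algorithm fails in this case too. ∎

## C Proof for the Global Rates

### C.1 Proof for Proposition 1

For the first rate, use Lemma 2 with $x=y$, $\hat g=\nabla f(y)$, $x^+=y-\hat g$ and $\Lambda=1/2$.

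For the second, take $x=y$ and $x^+=y-u$, with $u$ as in (1). Smoothness gives
$$f(x^+)\le f(y)-\tfrac\delta2\|\nabla f(y)\|^2.\tag{4}$$
With probability $1/\nu$, refresh and put $\hat g=\nu\nabla f(y)$. Otherwise put $\hat g=0$. Then (2) holds with $\Lambda=\delta/(2\nu)$, and each step has expected cost $2$.

In both cases, run $\lceil\log_2(4/\epsilon)\rceil$ stages, stopping before the cost exceeds ten times its mean. By Markov's inequality, the failure probability is at most $1/16+1/10$.

For the third rate, iterate (4). Each step multiplies the optimality gap by at most $1-1/Q$. ∎

### C.2 Proof for Corollary 1

Put $r=\min\{\nu,Q\}$. Since $1-2a=\frac2\pi\arcsin\sqrt\delta\le\sqrt\delta$,
$$a\ge\frac a{2-2a}=\frac12-\frac{1-2a}{2-2a}\ge\frac12-\sqrt\delta.$$
Also $Q^{1/(2-2a)}=\sqrt Q\,Q^{a/(2-2a)}$. Consequently
$$T\ge r^{-\sqrt\delta}\min\{\nu\sqrt\kappa,\sqrt{\nu Q},Q\}.\tag{5}$$
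The first claim follows from (5) and Theorem 1.

For the second, take $\nu=\lceil Q\rceil$. Then $r^{\sqrt\delta}=\kappa^{\sqrt\delta}\delta^{-\sqrt\delta}\le e^{1+2/e}$, so $T\gtrsim Q$. The cost is at most $N+2QR$, and Theorem 1 applies. ∎

## D Proof for the Local Regime (Theorem 2)

### D.1 Build-up to Main Theorem

We use the parameters of Section 2.2. Since $\eta\le2\theta+\eta\le\pi-\eta$,
$$c\ge c\sqrt\delta\ge\frac{\cos^2\theta-\cos^2\theta'}8=\frac{\sin\eta\,\sin(2\theta+\eta)}8\ge\frac{\eta^2}{12}.\tag{6}$$
Also $1\le\beta\le2$, $c\le\sqrt\delta/4$ and $D=c((2m-1)^\beta-1)$. Hence
$$cm^\beta\le D\le m^2,\qquad \Lambda\ge\delta\eta^2m^\beta/192.\tag{7}$$
The weights $\alpha_i$ are nonnegative, because $K(z)=c(\exp(2\beta\operatorname{artanh}(pz))-1)$.

**Lemma 4 (Gain of the Filter).** *Put $\sigma=c/\sqrt\delta$. For $0\le\lambda\le1$ and $|z|<1/p$,*
$$|1+\lambda K(z)|^2\ge(1-\delta)|\lambda K(z)|^2+\sigma.$$
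*Moreover, $1/\rho<1/p$ and $\chi:=K(1/\rho)/K(1)-1\le\delta\sigma/8$.*

*Proof.* Write $K=c(G-1)$. Then $|\arg G|\le\beta\pi/2=\pi-\theta'$. With $X=c\lambda|G|$,
$$|1+\lambda K|^2\ge(1-c\lambda)^2-2X\cos\theta'+X^2,$$
$$(1-\delta)|\lambda K|^2\le(1-\delta)X^2+2cX+c^2\lambda^2.$$
Subtract, use $\cos\theta'+c=\sqrt\delta-3c$, and minimise over $X$. The difference is at least
$$1-2c-(1-3\sigma)^2\ge3\sigma-2c\ge\sigma,$$
where we used $0\le3\sigma\le1$ and $c\le\sigma$.

Next put $h=1/\rho-1$, so $mh=\eta^2/1200$ and $1/\rho<1/p$. We have
$$\frac{G(1+h)}{G(1)}\le\Big(\frac{1+h}{1-mh}\Big)^\beta\le(1-mh)^{-4}\le1+8mh.$$
Since $G(1)\ge3$, this gives $\chi\le12mh=\eta^2/100$. By (6), $\delta\sigma/8\ge\eta^2/96$. ∎

**Lemma 5 (A Long Proximal Step).** *Let $g(x)=H(x-x^*)$, where $H$ is symmetric and $0\preceq H\preceq I$. Suppose that, for $0\le t\le t_*$,*
$$x_t=y-\sum_{i=1}^t\alpha_iu_{t-i},\qquad \|u_t-g(x_t)\|^2\le(1-\delta)\|g(x_t)\|^2.$$
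*Then the average $\bar x$ in line 3 of Algorithm 1 satisfies*
$$\langle g(\bar x),y-\bar x\rangle\ge\frac{\|y-\bar x\|^2}{8D}+\frac{\delta D}4\|g(\bar x)\|^2.$$

*Proof.* For $t<0$ put $u_t=0$ and $x_t=y$. Write $g_t=g(x_t)$ and $e_t=u_t-g_t$. Give the times $t\le t_*$ the probability weights $\pi_t=(1-\rho)\rho^{t_*-t}$. Bars and $\operatorname{Var}$ refer to these weights. In particular, $\bar g=g(\bar x)$.

**Step 1: A variance inequality.** Let $(B\xi)_t=\xi_{t-1}$. Suppose that $h_1,h_2$ are analytic for $|z|<1/p$ and satisfy $|h_1|^2+|h_2|^2\le1$ there. Then
$$\|h_1(B)\xi\|_\pi^2+\|h_2(B)\xi\|_\pi^2\le\|\xi\|_\pi^2.\tag{8}$$
To see this, extend $\xi$ by zero beyond $t_*$, and extend the weights to $\mathbb Z$ by the same formula. On that space $\sqrt\rho\,B$ is unitary, so (8) follows from Parseval's identity on the circle of radius $\rho^{-1/2}$. Restricting back to $t\le t_*$ only decreases the left side, and the values at those times do not depend on the extension.

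The iteration gives
$$g_t=g(y)-(HK(B)u)_t,\qquad e_t=((I+HK(B))u)_t-g(y).$$
Consider one eigen-coordinate of $H$, with eigenvalue $\lambda$. Functions of $B$ map constant sequences to constant sequences. Hence, up to additive constant sequences,
$$u=(1+\lambda K(B))^{-1}(e-\bar e),\qquad g=-\lambda K(B)(1+\lambda K(B))^{-1}(e-\bar e).$$
By Lemma 4, we may apply (8) to $e-\bar e$ with
$$h_1=\frac{\sqrt\sigma}{1+\lambda K},\qquad h_2=\frac{\sqrt{1-\delta}\,\lambda K}{1+\lambda K}.$$
A variance is the least mean squared distance to a constant. Summing over the coordinates therefore yields
$$\sigma V+(1-\delta)\operatorname{Var}g\le\operatorname{Var}e,\qquad V:=\operatorname{Var}u.\tag{9}$$

**Step 2: Passing to averages.** The quantity $\|e_t\|^2-(1-\delta)\|g_t\|^2$ is nonpositive for $t\ge0$. For $t<0$ it equals $\delta\|g(y)\|^2$, and these times have total weight at most $1/(8m^4)$. Average it, split each second moment into squared mean and variance, and use (9):
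$$\|\bar u\|^2-2\langle\bar u,\bar g\rangle+\delta\|\bar g\|^2+\sigma V\le\frac{\delta\|g(y)\|^2}{8m^4}.\tag{10}$$

**Step 3: Comparing $\bar u$ with the displacement.** Put
$$\tilde u=\frac{y-\bar x}D=\sum_{i\ge1}\frac{\alpha_i}D\,\overline{B^iu}.$$
For each $i$,
$$\overline{B^iu}-\bar u=\sum_t\pi_t\big(\rho^{-i}\mathbf 1_{t\le t_*-i}-1\big)(u_t-\bar u).$$
By Cauchy–Schwarz, its squared norm is at most $(\rho^{-i}-1)V$. The numbers $\alpha_i/D$ form a probability distribution, so Jensen's inequality gives
$$\|\tilde u-\bar u\|^2\le\chi V\le\delta\sigma V/8.$$
It follows that
$$2|\langle\tilde u-\bar u,\bar g\rangle|\le\tfrac\delta4\|\bar g\|^2+\tfrac\sigma2V,\qquad \tfrac12\|\tilde u\|^2\le\|\bar u\|^2+\tfrac\sigma2V.$$

**Step 4: Combining the bounds.** By Step 3, the left side of (10) is at least
$$\tfrac12\|\tilde u\|^2-2\langle\tilde u,\bar g\rangle+\tfrac{3\delta}4\|\bar g\|^2.$$
Since $g(y)=\bar g+DH\tilde u$ and $D\le m^2$, the right side is at most $\frac\delta4\|\bar g\|^2+\frac14\|\tilde u\|^2$. Hence
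$$2\langle\tilde u,\bar g\rangle\ge\tfrac14\|\tilde u\|^2+\tfrac\delta2\|\bar g\|^2.$$
Multiplying by $D/2$ proves the lemma. ∎

### D.2 Analysis for Computational Cost

**Part 1: Cases covered by the global rates.** Put $\eta=1/\ell$. If $\theta+\eta>\pi/2$, then $\sqrt\delta<1/\ell$. In that case (5) and Proposition 1 give cost $O(T\ell\log(1/\epsilon))$. If $T=\nu\sqrt\kappa$, Proposition 1 again suffices. Assume from now on that neither case holds.

**Part 2: Quadratic objectives.** By (1) and Lemma 5, the inner loop satisfies (2) with $x=x^+=\bar x$ and $\hat g=\nabla f(\bar x)$. By Lemma 2, each stage of Algorithm 1 halves the distance to $x^*$. The last refresh can be omitted because it does not affect the output.

A stage costs $k_*(t_*+1)+\nu(k_*-1)$. By the definition of $t_*$ and by (7),
$$t_*=O(m\ell^2\log m),\qquad k_*\le\Big\lceil\sqrt{1536\,Q\ell^2m^{-\beta}}\Big\rceil.$$
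Write $\beta_0=2-2a$, so that $0\le\beta_0-\beta\le1/\ell$.

If $\nu\le Q^{1/\beta_0}$, then $T=\nu^a\sqrt Q$. Take $m=\nu+1$. Since $\nu\le Q$, we have $\log m=O(\ell)$ and $m^\beta\ge\nu^{\beta_0}/e$. Thus $k_*=O(\ell\sqrt Q\,\nu^{a-1})$, and a stage costs $O(\ell^4\nu^a\sqrt Q)$.

If $\nu>Q^{1/\beta_0}$, then $T=Q^{1/\beta_0}$. Take $m=\lceil(1536\,Q\ell^2)^{1/\beta}\rceil$. Then $k_*=1$, so no refresh is made. Since $1/\beta-1/\beta_0\le1/\ell$, we have $m=O(\ell^2Q^{1/\beta_0})$. A stage costs $O(\ell^5Q^{1/\beta_0})$.

Running $\lceil\log_2(1/\epsilon)\rceil$ stages proves the quadratic case.

**Part 3: The local regime.** By continuity, choose $\delta'\in[\delta/2,\delta)$ with $T(\kappa,\delta',\nu)\le2T(\kappa,\delta,\nu)$. Make all the preceding choices with $\delta'$ in place of $\delta$. Part 1 holds on all of $\mathcal F_\kappa$, so only Algorithm 1 needs attention.

Choose $0<\xi\le\sqrt{\delta'}/4$ with $\sqrt{1-\delta}+2\xi\le\sqrt{1-\delta'}$. Put $H=\nabla^2f(x^*)$ and $g(x)=H(x-x^*)$. Since $H\succeq I/\kappa$, there is a ball about $x^*$ on which
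$$\|\nabla f(x)-g(x)\|\le\xi\|g(x)\|.$$

Every point formed during a stage is a convex combination of earlier points plus a fixed linear combination of earlier gradients and projections. Each of those vectors has norm at most the distance from its query point to $x^*$. By induction, all the points lie within $C'\|X_0-x^*\|$ of $x^*$, where $C'$ depends only on $\kappa,\delta,\nu$. If $X_0$ is close enough to $x^*$, they all lie in the ball.

Inside the ball, (1) gives
$$\|u_t-g(x_t)\|\le\big(\sqrt{1-\delta}+2\xi\big)\|g(x_t)\|\le\sqrt{1-\delta'}\,\|g(x_t)\|.$$
Lemma 5 therefore applies with $\delta'$. Moreover,
$$\xi\|g(\bar x)\|\,\|y-\bar x\|\le\frac{\|y-\bar x\|^2}{8D}+2D\xi^2\|g(\bar x)\|^2.$$
Combining the two bounds gives
$$\langle\nabla f(\bar x),y-\bar x\rangle\ge\frac{\delta'D}8\|g(\bar x)\|^2\ge\frac{\delta'D}{16}\|\nabla f(\bar x)\|^2.$$
This is (2) for $f$ itself. The stage halves the distance to $x^*$, so the same argument applies to every later stage. The cost bound of Part 2 completes the proof. ∎
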